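# From Few to None: Meeting Times for Conditional Particle Filters under Independent Maximal Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased smoothing in hidden Markov models runs two coupled conditional backward sampling particle filters until they meet. A natural coupling draws each pair of particles independently from a maximal coupling. Karjalainen, Lee, Singh and Vihola conjectured that it meets in $O(\log T)$ iterations on a horizon of length $T$, with a number of particles $N$ independent of $T$. We prove this conjecture. One iteration multiplies the expected number of disagreements by $O(1/N)$, which is optimal, and it can be simulated exactly in expected time $O(NT)$ rather than $O(N^2T)$. The proof treats the particle filter as a deep softmax attention network and uses a relative concentration argument resembling that of Alokhina and Li for size generalization in Transformers. A lower mass condition, in the spirit of theirs, removes the need for a lower bound on the one-step transition density. For a grouped variant of the coupling and Brownian dynamics with time step $\Delta$, polynomially many particles in $1/\Delta$ are necessary and sufficient.

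## 1 Introduction

The conditional particle filter of Andrieu et al. (2010), combined with the backward sampling step of Whiteley (2010), is a standard Markov chain for sampling the hidden path of a state-space model. We abbreviate it as CBPF. When two copies are coupled so that they meet, their paths give unbiased estimates of posterior expectations (Glynn and Rhee, 2014; Jacob et al., 2020). The cost of an estimate is governed by the meeting time.

Existing guarantees cover two couplings, both under *strong mixing*, which means that transition densities and likelihoods are bounded above and away from zero. Lee et al. (2020) showed that coupling the ancestor indices gives a meeting time of $O(T)$. Karjalainen et al. (2023a) obtained $O(\log T)$ for the *joint maximal coupling* (JMC), which tries to make all $N$ particles agree at once. They also studied the *independent maximal coupling* (IMC), which couples one pair of particles at a time. In their experiments it behaved similarly to JMC and sometimes better. They conjectured an $O(\log T)$ meeting time for it (their Section 4.2), and raised the possibility of cheaper couplings with similar guarantees (their Section 4.5).

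However, the usual particle filter estimates are too coarse for IMC. They place each system within $O(N^{-1/2})$ of the exact filter. This allows about $\sqrt N$ pairs to disagree at every time, and then the two systems would almost never coincide. The usual constants are also exponential in the range of the log transition density.

Related difficulties arise for Transformers. Alokhina and Li (2025) compare softmax attention on sampled tokens with its continuous limit. They control the sampling error of each cell of the token space *relative to the mass of that cell*, and propagate it layer by layer. Under a lower bound on the mass of balls, their constants are polynomial in the Lipschitz constant of the logits rather than exponential. Since every step of the CBPF is a softmax average over sampled points, it is natural to ask what such a lower bound gives for particle filters.

**Main Contribution.** We prove the IMC conjecture, with the optimal contraction factor $O(1/N)$. We establish a relative concentration bound for the set of disagreeing pairs. We find that it holds $O(1)$ particles on average, uniformly in $N$ and $T$. This fact also yields an exact implementation of IMC whose cost is linear in $N$. Finally, we replace strong mixing by a lower mass condition, and show that a grouped variant of IMC needs only polynomially many particles in the parameters of that condition.

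## 2 Preliminaries

Let $(\mathsf X,\nu)$ be a standard Borel probability space. Densities are taken with respect to $\nu$ and are identified with their measures. We write $\mu(f)=\int f\,d\mu$, $\mathrm{TV}$ for total variation distance, and $|\cdot|$ for a Hilbert norm, usually that of $L^2(\nu)$. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

**The Model.** We are given an initial density $M_1$, transition densities $M_2,\dots,M_T$, and bounded positive potentials $G_1,\dots,G_T$, scaled so that $\sup G_t=1$. The target is

$$\pi(x_{1:T})\propto M_1(x_1)G_1(x_1)\prod_{t=2}^T M_t(x_{t-1},x_t)G_t(x_t).$$

To avoid boundary cases, we let the state space be a single point at times $t\notin\{1,\dots,T\}$, with $M_t=G_t=1$ there. Put

$$q_t(x,y)=G_{t-1}(x)M_t(x,y).$$

For $s<t$, let $M_{s,t}$ and $q_{s,t}$ be the densities of the composed kernels $M_{s+1}\cdots M_t$ and $q_{s+1}\cdots q_t$.

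**The Algorithm.** One iteration maps a reference path of positive $\pi$-density to another such path, and leaves $\pi$ invariant.

**Definition 1 (CBPF).** Given a reference $x$, set $X_t^0=x_t$ and $\mu_t=\frac1{N+1}\sum_{j=0}^N\delta_{X_t^j}$.

- *Forward pass.* For $t=1,\dots,T$, draw $X_t^1,\dots,X_t^N$ independently from
$$\zeta_t(y)=\frac{\mu_{t-1}(q_t(\cdot,y))}{\mu_{t-1}(G_{t-1})}.$$
- *Backward pass.* For $t=T,\dots,1$, draw $J_t\sim B_t(Y_{t+1},\cdot)$ and set $Y_t=X_t^{J_t}$, where
$$B_t(y,j)=\frac{q_{t+1}(X_t^j,y)}{\sum_{i=0}^N q_{t+1}(X_t^i,y)}.$$

The output is $Y=Y_{1:T}$.

**Couplings.** Tildes refer to a second system with reference $\tilde x$. A maximal coupling of two laws puts their common part on the diagonal. Unless stated otherwise, the two remainders are drawn independently, as in the standard rejection algorithm (Thorisson, 2000).

**Definition 2 (Grouped coupling).** Fix $1\le\ell\le N$. The coupling $\mathrm{IMC}_\ell$ proceeds as follows.

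- If $\ell\nmid t$, the pairs $(X_t^i,\tilde X_t^i)$, $1\le i\le N$, are drawn independently from a maximal coupling of $\zeta_t$ and $\tilde\zeta_t$.
- If $\ell\mid t$, the indices $1,\dots,N$ are split into $\lceil N/\ell\rceil$ groups of size at most $\ell$. Independently, each group of size $g$ is drawn from a maximal coupling of $\zeta_t^{\otimes g}$ and $\tilde\zeta_t^{\otimes g}$.
- In the backward pass, $(J_t,\tilde J_t)$ is drawn from a maximal coupling of $B_t(Y_{t+1},\cdot)$ and $\tilde B_t(\tilde Y_{t+1},\cdot)$.

The case $\ell=1$ is exactly the IMC of Karjalainen et al. (2023a).

Let $\operatorname{ham}(x,\tilde x)$ count the times at which two paths differ. The *meeting time* $\tau$ is the number of iterations until the two paths are equal. Within one iteration, $\mathcal F_t$ is generated by both particle systems up to time $t$, and $\|Z\|_{2|t}=\mathbb E[Z^2\mid\mathcal F_t]^{1/2}$. The *discordant* indices and their number are

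$$\mathcal D_t=\{0\le j\le N: X_t^j\ne\tilde X_t^j\},\qquad n_t=\#\mathcal D_t.$$

**Filtering as Attention.** Put $h_{s,t}(x)=\nu(q_{s,t}(x,\cdot))$ and $v_{s,t}(x)=q_{s,t}(x,\cdot)/h_{s,t}(x)$. Exact prediction from time $s$ to time $t$ is the map

$$\Phi_{s,t}(\mu)=\frac{\mu(h_{s,t}\,v_{s,t})}{\mu(h_{s,t})}.$$

This is an attention layer on the token distribution $\mu$, with logit $\log h_{s,t}$ and values in $L^2(\nu)$. Likewise, $B_t(y,\cdot)$ is a row of attention weights with query $y$.

## 3 Main Results

**Assumptions.** We use a multi-step condition of a kind familiar from Del Moral (2004). It allows the one-step logit $\log M_t$ to be arbitrarily negative, or even $-\infty$.

**Definition 3 (Admissible model).** For $\Lambda\ge2$, the model is *$\Lambda$-admissible* if there is an integer $1\le m\le\Lambda$ such that, for all $t\in\mathbb Z$:

- $M_t\le\Lambda$;
- $\prod_{r=t}^{t+m-1}\inf G_r\ge1/\Lambda$;
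- (lower mass) $M_{t,t+m}\ge1/\Lambda$.

For $t\le0$, the last condition concerns the prior marginal density at time $t+m$.

Strong mixing requires $\underline M\le M_t\le\overline M$ and $\underline G\le G_t\le\overline G$ with positive finite constants. It forces the dominating measure to be finite. After normalizing that measure, the model is admissible with $m=1$ and $\Lambda=\max\{2,\overline M/\underline M,\overline G/\underline G\}$.

**Main Theorems.** There is an absolute constant $c$ for which the following statements hold for every $\Lambda$-admissible model, every $T$, and all references $x,\tilde x$ of positive density.

**Theorem 1 (The IMC Conjecture).** Let $C=\exp(\Lambda^c)$ and $N\ge C$. Under IMC,

$$\mathbb E\operatorname{ham}(Y,\tilde Y)\le\frac CN\operatorname{ham}(x,\tilde x),\qquad \Pr(\tau>k)\le T\Big(\frac CN\Big)^k .$$

If $m=1$, and in particular under strong mixing, this holds for any choice of the maximal couplings.

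Thus $\mathbb E\tau=O(1+\log T)$ for $N\ge2C$, and $\mathbb E\tau=O(1+\log T/\log N)$ for $N\ge C^2$. Grouping removes the exponential from the constant.

**Theorem 2 (Polynomially Many Particles).** Let $\ell\ge\Lambda^c$ and $N\ge\ell^4$. Under $\mathrm{IMC}_\ell$,

$$\mathbb E\operatorname{ham}(Y,\tilde Y)\le\frac{\ell^4}N\operatorname{ham}(x,\tilde x),\qquad \Pr(\tau>k)\le T\Big(\frac{\ell^4}N\Big)^k .$$

**Theorem 3 (Linear Cost).** In either setting, one coupled iteration can be simulated exactly with $O(\Lambda^c\ell NT)$ expected operations. Here an evaluation of $G_t$ or $M_t$, or a draw from $M_t(x,\cdot)$, counts as one operation.

With the estimator of Karjalainen et al. (2023a, Section 4), IMC therefore gives unbiased, finite-variance estimates of bounded path functionals at expected cost $O(NT(1+\log T/\log N))$, for $N\ge C^2$.

### 3.1 Comparison with Earlier Couplings

Under strong mixing, with constants depending on the model, the guarantees compare as follows.

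| Coupling | Cost per iteration | Meeting time | Contraction factor |
|---|---|---|---|
| Index coupling (Lee et al., 2020) | $O(NT)$ | $O(T)$ | none given |
| JMC (Karjalainen et al., 2023a) | $O(N^2T)$ | $O(\log T)$ | $O(\log^2N/\sqrt N)$ |
| IMC (Karjalainen et al., 2023a) | $O(N^2T)$ | $O(\log T)$, conjectured | none given |
| IMC (Theorems 1 and 3) | $O(NT)$ | $O(\log T)$ | $O(1/N)$ |

Section 5 shows that the gap between JMC and IMC is real. We take the strategy of contracting the Hamming distance from Karjalainen et al. (2023a), who also suggested hybrids that use JMC periodically. The use of Hellinger distance to couple many particles at once comes from Karjalainen et al. (2023b).

Jasra and Yu (2020) used IMC for unconditional particle filters in multilevel Monte Carlo, and proved central limit theorems with time-uniform variance bounds. Lemma 1 below is a finite-sample relative of those bounds. A limit theorem does not suffice here, because only $O(1)$ pairs disagree.

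Earlier meeting-time constants depend on $\overline M/\underline M$, which is $e^{\Theta(1/\Delta)}$ for Brownian motion on a torus with time step $\Delta$. Theorem 2 depends polynomially on $1/\Delta$. Blocking and bridging (Singh et al., 2017; Karppinen et al., 2024) address slowly mixing dynamics by changing the sampler, whereas we change only the coupling.

## 4 Proof Overview

From now on, $\mathsf P$ denotes a quantity bounded by an absolute power of $\Lambda$. Its value may change from line to line. The constant $c$ is chosen last, larger than the finitely many exponents that occur. Put $\theta=\exp(-\Lambda^{-4}/2)$.

We start with one attention layer. The indicator of a cell has variance at most the mass of the cell, a fact also used by Alokhina and Li (2025). We apply this to the cell $\{x\ne\tilde x\}$ of $\mathsf X^2$.

**Lemma 1 (One-Layer Relative Error).** Let $h>0$ satisfy $\sup h/\inf h\le H$. Let $v$ take values in a set of diameter at most $a$ in a separable Hilbert space, and put $\mathsf{Att}(\mu)=\mu(hv)/\mu(h)$. Let $(X^i,\tilde X^i)_{i=1}^N$ be i.i.d. pairs with marginals $\zeta,\tilde\zeta$, and let $p=\Pr(X^1\neq\tilde X^1)$. Add any fixed pair with index $0$, and let $\mu,\tilde\mu$ be the two empirical measures. Then

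$$\big\|\mathsf{Att}(\mu)-\mathsf{Att}(\tilde\mu)-\mathsf{Att}(\zeta)+\mathsf{Att}(\tilde\zeta)\big\|_2\le 156H^2a\,\frac{\sqrt{Np}+1}{N}.$$

Also, $|\mathsf{Att}(\mu)-\mathsf{Att}(\tilde\mu)|\le6Ha\,n/N$ for any two configurations with $n$ discordant pairs.

Measured in particles, the sampling error is of order $\sqrt{Np}$. This is a small fraction of the expected discordance $Np$ once $Np$ exceeds a constant. Summing over layers gives a bound that is free of $N$.

**Lemma 2 (Few Discordant Particles).** If the pairs are coupled one at a time at steps $s+1,\dots,t$, then

$$\|n_t\|_{2|s}\le\mathsf P\,(\theta^{t-s}n_s+1).$$

Next, the lower mass condition passes from the model to its samples. This plays the role of the estimate for sampled multi-step transition kernels in Alokhina and Li (2025). For a function $F$ at time $s$, define its backward expectations by

$$F^{(s)}=F,\qquad F^{(r+1)}(y)=\sum_jB_r(y,j)F^{(r)}(X_r^j),$$

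with value $0$ where $\zeta_{r+1}(y)=0$.

**Lemma 3 (No Holes).** Let $N\ge\mathsf P$, and let $F:\mathsf X\to[0,1]$ be $\mathcal F_{s-1}$-measurable. For each fixed $y$, with probability at least $1-N^{-5}$ given $\mathcal F_{s-1}$,

$$\zeta_{s+m}(y)F^{(s+m)}(y)\ge\Lambda^{-2}\zeta_s(F)-\tfrac18\Lambda^{-6}.$$

Where the references agree, the state $n_t=0$ is absorbing. Lemma 2 brings $n_t$ down to a bounded level, from which it reaches zero with probability bounded below.

**Lemma 4 (Extinction).** There are $u$ and $\delta$, with $u\le\mathsf P$ and $\delta\ge e^{-\mathsf P}$ in Theorem 1, and $u=\ell$ and $\delta=1/2$ in Theorem 2, such that for all $s\le t$,

$$\|n_t\|_2\le\mathsf Pu,\qquad \mathbb E[n_t\mid\mathcal F_s]\le\mathsf P\big(2^{-(t-s)/u}N+u\big), \tag{1}$$

and

$$\sum_t\Pr(n_t>0)^{1/4}\le\frac{\mathsf Pu}{\delta}\operatorname{ham}(x,\tilde x). \tag{2}$$

Finally, the backward paths separate at time $t$ with probability of order $n_t/N$, and they soon rejoin.

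**Lemma 5 (Backward Pass).** In either setting,

$$\mathbb E\operatorname{ham}(Y,\tilde Y)\le\frac{\mathsf Pu^2}{N}\sum_t\Pr(n_t>0)^{1/4}.$$

*Proof of Theorems 1 and 2.* Lemmas 4 and 5 give the contraction factor $\mathsf Pu^3/(\delta N)$. This is at most $\exp(\Lambda^c)/N$ in the first setting and $\ell^4/N$ in the second. The initial Hamming distance is at most $T$, so iteration and Markov's inequality give the tail bounds. Independence of the remainders is used only in the case $m>1$ of Lemma 5. ∎

The lemmas and Theorem 3 are proved in Appendix B.

### 4.1 Finely Discretized Diffusions

**Proposition 1.** Let $\mathsf X=(\mathbb R/\mathbb Z)^d$ with Lebesgue measure, and let $M_1=1$. For $t\ge2$, let $M_t$ be the wrapped Gaussian kernel with covariance $\Delta I$, where $\Delta\le1/2$. Let $G_t\propto e^{-\Delta V_t}$ with $0\le V_t\le\bar V$. Then the model is admissible with

$$\Lambda=\max\{e^{2\bar V},\ (2/\sqrt\Delta)^d,\ 2/\Delta\}.$$

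Hence, for fixed $\bar V$, there are $\ell$ and $N$ of size $\Delta^{-O(d)}$ for which $\mathrm{IMC}_\ell$ satisfies $\Pr(\tau>k)\le T2^{-k}$ for every $T$.

*Proof.* Take $m=\lceil1/\Delta\rceil$, so that $1\le m\Delta\le2$. In one dimension, a wrapped Gaussian density of variance $\Delta$ is at most $1+(2\pi\Delta)^{-1/2}\le2/\sqrt\Delta$. For variance at least one, its Fourier series shows that it is at least $1/2$. Thus $M_{t,t+m}\ge2^{-d}$, where for $t\le 0$ we use that the prior marginals are uniform. The infima of $m$ consecutive normalized potentials have product at least $e^{-2\bar V}$. Now apply Theorem 2 with $N=2\ell^4$. ∎

## 5 Tightness

We test the bounds on three explicit examples, proved in Appendix C. The first is the example of Karjalainen et al. (2023a, Proposition 3).

**Proposition 2.**

(a) There are a strongly mixing model and initial paths for which every coupling of two CBPF chains satisfies $\Pr(\tau\le k)\le\exp(-T(N+1)^{-k})$.

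(b) There are a strongly mixing model and references at Hamming distance one for which JMC has $\mathbb E\operatorname{ham}(Y,\tilde Y)\ge c'/\sqrt N$, with $c'>0$ absolute.

(c) In Proposition 1, let $V_t=0$, $T=\lceil\Delta^{-2}\rceil$ and $N\le\Delta^{-1+b}$, where $b\in(0,1)$ is fixed. There are initial paths for which every coupling satisfies $\Pr(\tau>\Delta^{-b/3})\to1$ as $\Delta\to0$.

Part (a) shows that the order $1/N$ in Theorems 1 and 2 is optimal, and part (b) that JMC does not attain this contraction factor. Part (c) shows that $N$ must grow polynomially in $1/\Delta$.

## 6 Discussion and Outlook

IMC meets in logarithmic time, contracts at the best possible order in $N$, and costs the same order per iteration as an uncoupled filter. All three facts follow from measuring sampling error relative to the number of discordant particles.

Several questions remain. Our constants are not optimized and do not give practical values of $N$. We do not know whether the exponential constant in Theorem 1 is necessary without grouping. For diffusions, the exponents in Propositions 1 and 2(c) do not match. Admissibility also excludes linear Gaussian models on $\mathbb R^d$, where IMC performs well empirically.

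## References

- A. Alokhina and P. Li (2025). From small to large: generalization bounds for Transformers on variable-size inputs. arXiv:2512.12805.
- C. Andrieu, A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.
- N. Chopin and S. S. Singh (2015). On particle Gibbs sampling. *Bernoulli* 21.
- P. Del Moral (2004). *Feynman–Kac Formulae*. Springer.
- P. W. Glynn and C.-H. Rhee (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.
- M. Hairer and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- P. E. Jacob, F. Lindsten and T. B. Schön (2020). Smoothing with couplings of conditional particle filters. *J. Amer. Statist. Assoc.* 115.
- A. Jasra and F. Yu (2020). Central limit theorems for coupled particle filters. *Adv. Appl. Probab.* 52.
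- J. Karjalainen, A. Lee, S. S. Singh and M. Vihola (2023a). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
- J. Karjalainen, A. Lee, S. S. Singh and M. Vihola (2023b). On the forgetting of particle filters. arXiv:2309.08517.
- S. Karppinen, S. S. Singh and M. Vihola (2024). Conditional particle filters with bridge backward sampling. *J. Comput. Graph. Statist.* 33.
- A. Lee, S. S. Singh and M. Vihola (2020). Coupled conditional backward sampling particle filter. *Ann. Statist.* 48.
- S. S. Singh, F. Lindsten and E. Moulines (2017). Blocking strategies and stability of particle Gibbs samplers. *Biometrika* 104.
- H. Thorisson (2000). *Coupling, Stationarity, and Regeneration*. Springer.
- N. Whiteley (2010). Discussion of Andrieu, Doucet and Holenstein. *J. R. Stat. Soc. B* 72.

---

**Overview.** Appendix A collects standard facts. Appendix B proves Lemmas 1–5 and Theorem 3. Appendix C proves the lower bounds.

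## A Preliminaries

### A.1 Previous Results

We use three elementary inequalities.

- Hoeffding's inequality: the mean of $N$ independent $[0,\Lambda]$-valued variables falls more than $z$ below its expectation with probability at most $e^{-2Nz^2/\Lambda^2}$.
- A sum of independent Bernoulli variables with mean $f$ has $L^2$ norm at most $f+1$.
- Hellinger tensorization: $\mathrm{TV}(\zeta^{\otimes g},\tilde\zeta^{\otimes g})\le\sqrt g\,|\zeta^{1/2}-\tilde\zeta^{1/2}|$.

We also need the usual forgetting estimate (Del Moral, 2004, Chapter 4). We include its proof to track the constants.

**Lemma A.1.** For $s<t$ and all $x,x'$,

$$q_{s,t}\le\Lambda,\quad q_{s,s+m}\ge\Lambda^{-2},\quad \frac{\sup h_{s,t}}{\inf h_{s,t}}\le\Lambda^3,\quad |v_{s,t}(x)-v_{s,t}(x')|\le2\Lambda\theta^{2(t-s)}.$$

*Proof.* The first two bounds follow directly from Definition 3. If $t-s\le m$, then $h_{s,t}\in[1/\Lambda,1]$. Otherwise $h_{s,t}(x)=\nu(q_{s,s+m}(x,\cdot)h_{s+m,t})$. The third bound follows in both cases.

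Put $h_{t,t}=1$. Then $v_{s,t}(x)$ is the time-$t$ density of the Markov chain started from $x$ at time $s$ with transitions $q_r(z,z')h_{r,t}(z')/h_{r-1,t}(z)$. Its transition density from $r$ to $r+m$ is at least $\Lambda^{-3}h_{r+m,t}/\nu(h_{r+m,t})$. So the laws at time $t-1$ from two starting points differ in total variation by at most

$$(1-\Lambda^{-3})^{\lfloor(t-s-1)/m\rfloor}\le2\theta^{2(t-s)}.$$

The last transition is $M_t\in[0,\Lambda]$. This gives the fourth bound in the supremum norm, and hence in $L^2(\nu)$. ∎

### A.2 Weights That Mostly Agree

Suppose two nonzero vectors of nonnegative weights agree outside $\mathcal D$, and let $\omega,\tilde\omega$ be their normalizations. Outside $\mathcal D$, one normalization is a constant multiple of the other. Therefore

$$\sum_{j\notin\mathcal D}\min(\omega_j,\tilde\omega_j)=1-\max\{\omega(\mathcal D),\tilde\omega(\mathcal D)\}. \tag{3}$$

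Apply this to the weights $G_{t-1}(X_{t-1}^j)\in[1/\Lambda,1]$. Separating the common mixture components gives

$$\zeta_t=(1-\beta)\chi+\beta\rho,\qquad\tilde\zeta_t=(1-\beta)\chi+\beta\tilde\rho,\qquad\beta\le\frac{\Lambda n_{t-1}}N. \tag{4}$$

Each of $\chi,\rho,\tilde\rho$ is a mixture of at most $N+1$ densities $M_t(z,\cdot)$. In particular,

$$\mathrm{TV}(\zeta_t,\tilde\zeta_t)\le\frac{\Lambda n_{t-1}}N,\qquad\sup_y|\zeta_t(y)-\tilde\zeta_t(y)|\le\frac{\Lambda^2n_{t-1}}N. \tag{5}$$

## B Deferred Proofs of the Main Results

### B.1 Analysis for One Layer

*Proof of Lemma 1.* Rescale $h$, and translate and rescale $v$, so that $h\in[1/H,1]$, $a=1$ and $|v|\le1$. The function $f=(hv,h)$ takes values in the convex set

$$\{(w,z):|w|\le z,\ 1/H\le z\le1\},$$

which has diameter at most $3$. On this set, $\Psi(w,z)=w/z$ satisfies $\|D\Psi\|\le2H$ and $\|D^2\Psi\|\le4H^2$. Since $\mathsf{Att}(\mu)=\Psi(\mu(f))$, the deterministic bound follows.

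Put $A=\mu(f)$, $\tilde A=\tilde\mu(f)$, $E=\zeta(f)$ and $\tilde E=\tilde\zeta(f)$. Integrating $D\Psi$ along the segments $[\tilde A,A]$ and $[\tilde E,E]$ gives

$$|\Psi(A)-\Psi(\tilde A)-\Psi(E)+\Psi(\tilde E)|\le2H|A-\tilde A-E+\tilde E|+4H^2|E-\tilde E|\big(|A-E|+|\tilde A-\tilde E|\big).$$

The variables $f(X^i)-f(\tilde X^i)$, $i\ge1$, are independent, have norm at most $3$, and vanish with probability at least $1-p$. Treating index $0$ separately, we obtain

$$|E-\tilde E|\le3p,\qquad\|A-\tilde A-E+\tilde E\|_2\le\frac{3(\sqrt{Np}+2)}N.$$

Similarly, $\|A-E\|_2$ and $\|\tilde A-\tilde E\|_2$ are at most $6/\sqrt N$. Since $p/\sqrt N\le\sqrt{Np}/N$, the total is at most $(12H+144H^2)(\sqrt{Np}+1)/N$. ∎

### B.2 Layers

*Proof of Lemma 2.* The case $t=s$ is trivial. For $t>s$, we apply the telescoping decomposition of Del Moral (2004) to the difference of the two systems. Since $\Phi_{r,t}(\zeta_r)=\Phi_{r-1,t}(\mu_{r-1})$ and $\zeta_t=\Phi_{t-1,t}(\mu_{t-1})$,

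$$\begin{aligned}\zeta_t-\tilde\zeta_t={}&\Phi_{s,t}(\mu_s)-\Phi_{s,t}(\tilde\mu_s)\\&+\sum_{r=s+1}^{t-1}\big[\Phi_{r,t}(\mu_r)-\Phi_{r,t}(\tilde\mu_r)-\Phi_{r,t}(\zeta_r)+\Phi_{r,t}(\tilde\zeta_r)\big].\end{aligned}$$

Let $D_r=N\,\mathrm{TV}(\zeta_r,\tilde\zeta_r)\le N|\zeta_r-\tilde\zeta_r|$ and $y_r=\|D_r\|_{2|s}$. Given $\mathcal F_{r-1}$, Lemma 1 applies to the $r$th summand with $Np=D_r$. By Lemma A.1, we may take $H=\Lambda^3$ and $a=2\Lambda\theta^{2(t-r)}$. Minkowski's inequality and $\|\sqrt{D_r}\|_{2|s}\le\sqrt{y_r}$ give, with $K=312\Lambda^7$,

$$y_t\le K\theta^{2(t-s)}n_s+K\sum_{r=s+1}^{t-1}\theta^{2(t-r)}(\sqrt{y_r}+1).$$

Put $\varepsilon=(1-\theta)/(2K)$ and $K'=2K(1+1/\varepsilon)/(1-\theta)$. We show by induction on $t$ that

$$y_t\le2K\theta^{t-s}n_s+K'.$$

Use $\sqrt{y_r}\le\varepsilon y_r+1/\varepsilon$ in the sum. By the induction hypothesis, the terms $\varepsilon y_r$ contribute at most

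$$\frac{K\varepsilon}{1-\theta}\big(2K\theta^{t-s}n_s+K'\big)=K\theta^{t-s}n_s+\frac{K'}2.$$

The constant terms contribute at most $K'/2$, which closes the induction.

Given $\mathcal F_{t-1}$, the number of discordant indices other than $0$ is binomial with mean $D_t$. Hence $\|n_t\|_{2|s}\le y_t+2$. Finally, $K$ and $K'$ are at most $\mathsf P$. ∎

### B.3 Lower Mass of the Sampled Model

*Proof of Lemma 3.* Put $t=s+m$ and $Z_r=\prod_{i=s}^{r-1}\mu_i(G_i)\le1$. For $s\le r<t$, let

$$\varphi_r(z)=Z_rF^{(r)}(z)\,q_{r,t}(z,y).$$

This function is $\mathcal F_{r-1}$-measurable and takes values in $[0,\Lambda]$. The definitions give

$$Z_{r+1}\zeta_{r+1}(z)F^{(r+1)}(z)=Z_r\,\mu_r\big(F^{(r)}q_{r+1}(\cdot,z)\big).$$

Therefore $\mu_r(\varphi_r)=\zeta_{r+1}(\varphi_{r+1})$ for $r<t-1$, and $\mu_{t-1}(\varphi_{t-1})=Z_t\zeta_t(y)F^{(t)}(y)$. It follows that

$$\zeta_t(y)F^{(t)}(y)\ge\zeta_s(\varphi_s)+\sum_{r=s}^{t-1}(\mu_r-\zeta_r)(\varphi_r).$$

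The first term is at least $\Lambda^{-2}\zeta_s(F)$ by Lemma A.1.

Let $\sigma=\Lambda^{-6}/(16m)$. Given $\mathcal F_{r-1}$, the particles $X_r^1,\dots,X_r^N$ are i.i.d. with law $\zeta_r$, whether or not the step is grouped. Including the reference lowers the average of $\varphi_r$ by at most $\Lambda/N\le\sigma$. By Hoeffding's inequality, all $m$ summands are at least $-2\sigma$, except with probability at most $me^{-2N\sigma^2/\Lambda^2}$. This is at most $N^{-5}$ for $N\ge\mathsf P$. ∎

We record three consequences, which hold for both systems. Put $\kappa=1/(2\Lambda^2)$.

First, taking $F=1$ shows that $\zeta_t(y)\ge\kappa$ with conditional probability at least $1-N^{-5}$. By Fubini's theorem,

$$\mathbb E[\nu(\zeta_t<\kappa)\mid\mathcal F_{t-m-1}]\le N^{-5}. \tag{6}$$

Second, the inequality of Lemma 3 holds at all particles $y=X_{s+m}^i$ simultaneously, except with conditional probability at most

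$$(N+1)\Lambda N^{-5}. \tag{7}$$

Indeed, the set of $y$ where it fails is $\mathcal F_{s+m-1}$-measurable. The reference is deterministic, and every other particle has conditional density at most $\Lambda$.

Third, $B_t(y,j)=q_{t+1}(X_t^j,y)/[(N+1)\mu_t(G_t)\zeta_{t+1}(y)]$. Hence

$$\zeta_{t+1}(y)\ge\kappa\quad\Longrightarrow\quad\max_jB_t(y,j)\le2\Lambda^4/N. \tag{8}$$

### B.4 Extinction

*Proof of Lemma 4.* Let $P_1$ be the constant of Lemma 2. We first find $u$, $\delta$ and $R\le\mathsf Pu$ such that, whenever $s$ is a multiple of $u$:

- **(i)** $\|n_{s+u}\|_{2|s}\le n_s/2+R$, and $\|n_t\|_{2|s}\le P_1(n_s+1)$ for $s\le t<s+u$.
- **(ii)** If the references agree on $[s,s+u]$ and $n_s\le4R$, then $\Pr(n_{s+u}=0\mid\mathcal F_s)\ge\delta$.

The second part of (i) is Lemma 2 in both settings. Note also that if $n_{t-1}=0$ and $x_t=\tilde x_t$, then $n_t=0$.

**The setting of Theorem 1.** Take $R=P_1$ and $u\le\mathsf P$ with $P_1\theta^u\le1/2$. Lemma 2 gives (i). Under the hypotheses of (ii), and for $N\ge8\Lambda R$, equation (5) gives

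$$\Pr(n_{s+1}=0\mid\mathcal F_s)\ge(1-4\Lambda R/N)^N\ge e^{-8\Lambda R}=:\delta.$$

**The setting of Theorem 2.** Take $u=\ell$, $R=1+\ell(\Lambda P_1+1)$ and $t=s+\ell$. For all $\ell\ge\mathsf P$ we have $4R\theta^{\ell-1}\le1$.

Let $\Xi$ count the groups that fail to couple at time $t$, so that $n_t\le1+\ell\,\Xi$. Given $\mathcal F_{t-1}$, it is a sum of independent Bernoulli variables. By (5) and subadditivity of total variation, its conditional mean $f$ is at most $\Lambda n_{t-1}$. Lemma 2 then gives

$$\|n_t\|_{2|s}\le1+\ell\big(\Lambda P_1(\theta^{\ell-1}n_s+1)+1\big)\le n_s/2+R.$$

For (ii), bound $f$ by Hellinger tensorization instead. The integrand $(\zeta_t^{1/2}-\tilde\zeta_t^{1/2})^2$ is at most $(\zeta_t-\tilde\zeta_t)^2/\kappa$ where $\zeta_t\ge\kappa$, and at most $\Lambda$ elsewhere. There are at most $2N/\ell$ groups, so (5) gives

$$f\le\frac{3\Lambda^3n_{t-1}}{\sqrt\ell}+2N\sqrt{\Lambda\,\nu(\zeta_t<\kappa)}.$$

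If $n_s\le4R$, then $\mathbb E[n_{t-1}\mid\mathcal F_s]\le2P_1$. Since $\ell\ge m+1$, equation (6) applies, and

$$\Pr(\Xi>0\mid\mathcal F_s)\le\frac{6\Lambda^3P_1}{\sqrt\ell}+2\sqrt\Lambda\,N^{-3/2}\le\frac12$$

for $\ell\ge\mathsf P$. This proves (ii) with $\delta=1/2$.

**Proof of (1).** Iterating (i) from $n_0=0$ gives $\|n_{ju}\|_2\le2R$, and hence $\|n_t\|_2\le\mathsf Pu$. For the conditional bound, iterate (i) from the first multiple of $u$ at or after $s$, where the discordance is at most $N+1$. At least $(t-s)/u-2$ full periods fit before $t$. If $t-s<2u$, the bound is trivial.

**Proof of (2).** We use a Lyapunov function in the manner of Hairer and Mattingly (2011). Let

$$w_s=\frac{\delta n_s}{2R},\qquad W_s=\mathbf 1\{n_s>0\}+w_s.$$

Suppose $u\mid s$ and the references agree on $[s,s+u]$. There are three cases.

- If $n_s=0$, then $W_{s+u}=0$.
- If $0<n_s\le4R$, then (i) and (ii) give $\mathbb E[W_{s+u}\mid\mathcal F_s]\le1-\delta/2+w_s/2$.
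- If $n_s>4R$, then $w_s>2\delta$, and (i) gives $\mathbb E[W_{s+u}\mid\mathcal F_s]\le1+3w_s/4$.

In each case $\mathbb E[W_{s+u}\mid\mathcal F_s]\le(1-\delta/6)W_s$. Moreover, $\mathbb EW_s\le2$ at every multiple of $u$.

If the references agree at all times up to $t$, then $n_t=0$. Otherwise, let $t^*\le t$ be the last time at which they differ. Iterating over the full periods in $(t^*,t]$ gives

$$\Pr(n_t>0)\le2(1-\delta/6)^{(t-t^*)/u-2}.$$

Take fourth roots and sum over $t$. Each possible $t^*$ contributes $O(u/\delta)$, which proves (2). ∎

### B.5 The Backward Pass

*Proof of Lemma 5.* Say that step $t$ *succeeds* if $J_t=\tilde J_t\notin\mathcal D_t$. Success implies $Y_t=\tilde Y_t$. Given all the particles and the indices at time $t+1$, any maximal coupling succeeds with probability

$$\alpha_t=\sum_{j\notin\mathcal D_t}\min\{B_t(Y_{t+1},j),\tilde B_t(\tilde Y_{t+1},j)\}.$$

If $Y_{t+1}=\tilde Y_{t+1}=y$, then (3) gives

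$$1-\alpha_t=\max\{B_t(y,\mathcal D_t),\tilde B_t(y,\mathcal D_t)\}. \tag{9}$$

**The case $m=1$.** Here $\Lambda^{-3}\le(N+1)B_t(y,j)\le\Lambda^3$. So $\alpha_t\ge\Lambda^{-3}(1-n_t/(N+1))$ always, and (9) is at most $\Lambda^3n_t/N$. The probabilities $e_t=\Pr(Y_t\ne\tilde Y_t)$ therefore satisfy

$$e_t\le(1-\Lambda^{-3})e_{t+1}+\Lambda^3\,\mathbb En_t/N,\qquad e_{T+1}=0.$$

Summing gives $\sum_te_t\le\Lambda^6N^{-1}\sum_t\mathbb En_t$. Since $\mathbb En_t\le\|n_t\|_2\Pr(n_t>0)^{1/2}$, the lemma follows from (1). This completes the proof of the conjecture as originally posed.

For general $m$, we proceed in four steps. We continue the backward pass through the times $t\le0$, where the paths agree trivially.

**Good windows.** Put $\gamma=1/(8\Lambda^7)$ and $F_j(z)=q_s(X_{s-1}^j,z)/\Lambda\in[0,1]$. Then

$$\nu(F_j)\ge\Lambda^{-2},\qquad B_{s-1}(z,j)\ge\frac{F_j(z)}{N+1}.$$

Call the window $[s-1,s+m]$ *good* if both systems satisfy:

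- **(a)** $F_j^{(s+m)}(X_{s+m}^i)\ge\gamma$ for all $i,j$;
- **(b)** $\zeta_r(X_r^i)\ge\kappa$ for all $i$ and all $s<r\le s+m$;
- **(c)** $\sum_{r=s-1}^{s+m-1}n_r\le\gamma^2N/(16\Lambda^4)$.

We claim that for some $w$ with $m+1\le w\le\mathsf Pu$, the window is good with probability at least $1/2$ given $\mathcal F_{s-w}$.

By (6), we have $\nu(\zeta_s<\kappa)\le\kappa$ except with probability at most $N^{-5}/\kappa$. In that case, for every $j$,

$$\zeta_s(F_j)\ge\kappa(\Lambda^{-2}-\kappa)=\frac1{4\Lambda^4}.$$

Lemma 3 for each $F_j$, together with (7) and $\zeta_{s+m}\le\Lambda$, now gives (a). Equation (7) with $F=1$ gives (b). The total failure probability is at most $\mathsf PN^{-3}\le1/4$.

By (1) and Markov's inequality, (c) fails with probability at most $\mathsf P(2^{-(w-1)/u}+u/N)$. This is at most $1/4$ for a suitable $w\le\mathsf Pu$, since $N\ge\mathsf Pu$ in both settings. The claim follows.

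**Success in a good window.** Fix all particles so that the window is good, and fix any pair of indices at time $s+m$. Let $p$ be the probability that at least one of the steps $s+m-1,\dots,s-1$ succeeds. We show that $p\ge\gamma^2/12$.

Let $I_r=(J_r,\tilde J_r)$, and regard $\alpha_r$ as a function of $I_{r+1}$. Let $I'$ start from the same pair, but let its two coordinates run their backward passes independently. For $j\notin\mathcal D_{s-1}$, the function $F_j$ is the same in both systems. Since $\min(z,z')\ge zz'$ on $[0,1]$, conditions (a) and (c) give

$$\mathbb E\,\alpha_{s-1}(I'_s)\ge\gamma^2\,\frac{N+1-n_{s-1}}{N+1}\ge\frac{\gamma^2}2. \tag{10}$$

We now compare $I$ with $I'$. Consider a step $r\ge s$ from a common state, with backward laws $B,\tilde B$ and total overlap $\bar\alpha_r=\sum_j\min(B_j,\tilde B_j)$. By (b) and (8),

$$\bar\alpha_r\le\alpha_r+2\Lambda^4n_r/N.$$

The remainders are drawn independently, so the transition laws of $I$ and $I'$ both dominate $(B-\tilde B)_+\otimes(\tilde B-B)_+$. This measure has mass $(1-\bar\alpha_r)^2$. We can therefore couple $I$ and $I'$ so that, while equal, they separate at step $r$ with probability at most $2\bar\alpha_r$.

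Let $E_r$ be the event that $I$ has no success at steps $r+1,\dots,s+m-1$. Then

$$p=\sum_{r=s-1}^{s+m-1}\mathbb E[\alpha_r;E_r]=\Pr(E_{s-1}^c)+\mathbb E[\alpha_{s-1};E_{s-1}].$$

Consequently,

$$\begin{aligned}\mathbb E\,\alpha_{s-1}(I'_s)&\le p+\Pr(I_s\ne I'_s,\ E_{s-1})\\&\le p+2\sum_{r=s}^{s+m-1}\mathbb E[\bar\alpha_r;E_r]\le3p+\frac{\gamma^2}4,\end{aligned}$$

where the last step uses (c). With (10), this gives $p\ge p_0:=\gamma^2/12$.

**Length of a disagreement.** Fix $t$ and put $w'=w+m+1$. For $i\ge1$, let $\mathcal G_i$ be the event that the window ending at $t-(i-1)w'$ is good. This event is $\mathcal F_{t-(i-1)w'}$-measurable and has probability at least $1/2$ given $\mathcal F_{t-iw'}$. Define

$$\Pi_i=\prod_{j=1}^i(1-p_0\mathbf 1_{\mathcal G_j}),\qquad L_t=w'\sum_{i\ge0}\Pi_i.$$

Given the particles and any indices at time $t$, the first $i$ windows contain no success with probability at most $\Pi_i$. Hence the run of disagreements going backward from $t$ has conditional expected length at most $L_t$.

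Successive conditioning gives $\mathbb E\Pi_i^4\le\mathbb E\Pi_i\le(1-p_0/2)^i$. By Minkowski's inequality, $\|L_t\|_4\le\mathsf Pu$.

**Summing over runs.** Let $\mathcal B_t$ be the event that, in either system, some particle at time $t+1$ has predictive density below $\kappa$. By (7), $\Pr(\mathcal B_t)\le N^{-2}$.

Every maximal run of disagreements begins, going backward, at a time $t$ with $Y_{t+1}=\tilde Y_{t+1}$ and $Y_t\ne\tilde Y_t$. By (8) and (9), this has probability at most

$$\big(2\Lambda^4n_t/N+\mathbf 1_{\mathcal B_t}\big)\mathbf 1\{n_t>0\}$$

given the particles. The Markov property of the backward pass and Hölder's inequality with exponents $2,4,4$ now yield

$$\mathbb E\operatorname{ham}(Y,\tilde Y)\le\sum_t\frac{2\Lambda^4\|n_t\|_2+1}{N}\,\|L_t\|_4\,\Pr(n_t>0)^{1/4}.$$

The lemma follows from (1). ∎

### B.6 Implementation

*Proof of Theorem 3.* We first couple the ancestor indices, as in Chopin and Singh (2015), and use the expensive maximal coupling only on what is left.

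The mixture weights in (4), and alias tables for sampling from them, take $O(N)$ operations to compute. For a group of size $g$, including $g=1$, put $\beta_g=1-(1-\beta)^g\le g\beta$. Then

$$\zeta_t^{\otimes g}=(1-\beta_g)\chi^{\otimes g}+\beta_g\rho_g,\qquad\tilde\zeta_t^{\otimes g}=(1-\beta_g)\chi^{\otimes g}+\beta_g\tilde\rho_g.$$

Here $\rho_g$ is the law of $g$ draws from the mixture (4), conditioned on at least one of them using $\rho$. It can be sampled in $O(g)$ operations by first drawing the position of the earliest such draw. Its density can be evaluated in $O(gN)$ operations from the displayed identity. The same holds for $\tilde\rho_g$.

With probability $1-\beta_g$, draw the group from $\chi^{\otimes g}$ and use it in both systems. Otherwise, maximally couple $\rho_g$ and $\tilde\rho_g$ by rejection:

1. Draw $Z\sim\rho_g$. With probability $\min\{1,\tilde\rho_g(Z)/\rho_g(Z)\}$, return $(Z,Z)$.
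2. Otherwise, repeatedly draw $\tilde Z\sim\tilde\rho_g$, accepting with probability $(1-\rho_g(\tilde Z)/\tilde\rho_g(\tilde Z))_+$. Return $(Z,\tilde Z)$.

This uses at most two draws in expectation. Since $\zeta_t^{\otimes g}-\tilde\zeta_t^{\otimes g}=\beta_g(\rho_g-\tilde\rho_g)$, the result is exactly the maximal coupling of $\zeta_t^{\otimes g}$ and $\tilde\zeta_t^{\otimes g}$ with independent remainders.

A step with groups of size at most $g$ therefore has conditional expected cost

$$O(N+g\beta N^2)=O\big(N(1+g\Lambda n_{t-1})\big).$$

By (1), $\mathbb En_{t-1}\le\mathsf P\ell$ in both settings. At most $T/\ell$ steps have $g>1$, and the backward pass costs $O(NT)$. The total is $O(\mathsf P\ell NT)$. ∎

## C Lower Bounds

*Proof of Proposition 2.*

**(a)** Take $\mathsf X=[0,1]$, $M_t=G_t=1$, $x\equiv0$ and $\tilde x\equiv1$. Independently over $t$, the first chain still equals $0$ at time $t$ after $k$ iterations with probability $(N+1)^{-k}$. The second chain almost surely never takes the value $0$. Hence $\Pr(\tau\le k)\le(1-(N+1)^{-k})^T$.

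**(b)** JMC uses a single group of size $N$ at every step. Take $T=2$, $\mathsf X=[0,1]$, $M_1=G_1=G_2=1$ and

$$M_2(x,y)=1+\tfrac12\sigma(x)\sigma(y),$$

where $\sigma=\pm1$ on the two halves of the interval. Let the references differ only at time $1$, where they have opposite signs.

The masses that $\zeta_2$ and $\tilde\zeta_2$ give to $\{\sigma=1\}$ lie in $[1/4,3/4]$ and differ by $1/(2N+2)$. We have

$$\frac{d}{dp}\Pr(\mathrm{Bin}(N,p)\ge j)=N\Pr(\mathrm{Bin}(N-1,p)=j-1),$$

which is of order $\sqrt N$ when $1\le j\le N$ and $|j-Np|\le2$. Hence $\mathrm{TV}(\zeta_2^{\otimes N},\tilde\zeta_2^{\otimes N})$ is at least a constant times $N^{-1/2}$.

When the coupling fails, the remainders are independent and have densities, so the two sets of new particles are almost surely disjoint. The outputs then differ at time $2$ with probability $N/(N+1)$.

**(c)** Start from $x\equiv0$ and $\tilde x\equiv(\frac12,\dots,\frac12)$. Put

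$$L=\log(1/\Delta),\qquad n=\lceil NL^2\rceil,\qquad r=L\sqrt{n\Delta},\qquad k=\lfloor\Delta^{-b/3}\rfloor.$$

Since $G_t=1$, each new particle picks a uniform ancestor and adds an independent Gaussian increment. The ancestry of a particle at time $t>n$ avoids the reference for $n$ steps with probability at most $e^{-L^2/2}$. Otherwise, its first coordinate is farther than $r$ from that of its most recent reference ancestor with probability at most $2e^{-L^2/2}$.

There are only polynomially many particles in $1/\Delta$ across both chains and $k$ iterations. So, with probability tending to one, neither event ever occurs. By induction, after $j\le k$ iterations, each path has its first coordinate within $jr$ of its initial value at all times $t>jn$. Since $kr\to0$ and $kn<T$ for small $\Delta$, the paths differ at time $T$ throughout the first $k$ iterations. ∎
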